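\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\pj}{\mathsf P}
\newcommand{\dil}{\mathcal D}
\newcommand{\nexp}{\overline{\exp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\big|\!\big|\!\big|#1\big|\!\big|\!\big|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Av}{Av}

\title{Sharp Hoeffding and Bernstein Bounds for\\ Exchangeable Tensors and Matrix-valued Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the concentration inequalities of Cheng and Barber for weighted sums of exchangeable tensors and matrices. For bounded tensors with $K$ exchangeable modes, every mode size in their Hoeffding tail bound can be capped at the order of $\log(1/\delta)$, and the result is minimax optimal up to a factor depending only on $K$. For unit weights centered along every mode, the worst tail over all dimensions is $\exp\{-\frac K2t^{2/K}\}$ up to a polynomial factor. We also prove a Bernstein bound whose leading term carries the exact variance.

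For matrix-valued data, we remove the commutativity assumption from both the Hoeffding and the Bernstein bound, with constants that converge to those of the independent case. We also improve the combinatorial matrix Bernstein inequality of Mackey et al.\ at every sample size.
\end{abstract}

\tableofcontents

\section{Introduction}

The inequalities of Hoeffding and Bernstein control a weighted sum $w_1X_1+\cdots+w_NX_N$ of bounded independent variables. Barber~\cite{B} showed that both survive under finite exchangeability, at the price of the variance factor
\[
a_N:=1+\epsilon_N,\qquad \epsilon_N:=\frac{H_N-1}{N-H_N},\qquad H_N:=\sum_{j=1}^N\frac1j .
\]
Cheng and Barber~\cite{CB} carried these bounds to two structured settings. A bar denotes the average of all entries.
\begin{enumerate}
\item \textbf{Mode-exchangeable tensors.} The tensor $W\in\R^{N_1\times\cdots\times N_K}$ is fixed. The random tensor $X$ has entries in $[-1,1]$, and permuting the indices of any one mode leaves its law unchanged. The target is $Z=\ip WX-N_1\cdots N_K\,\overline W\,\overline X$.
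\item \textbf{Matrix-valued exchangeable data.} The matrices $W_1,\dots,W_N\in\R^{p\times q}$ are fixed, and $X_1,\dots,X_N\in\R^{q\times r}$ are exchangeable with $\|X_k\|\le1$. The target is $Z=\sum_kW_k(X_k-\overline X)$.
\end{enumerate}
Each extension has a cost with no scalar counterpart. The tensor bounds grow with products of mode sizes, and the spectral matrix bounds need a commutativity condition. So we ask: \emph{which of these costs does exchangeability actually impose?}

Section~\ref{sec:tensor} answers this for tensors and Section~\ref{sec:matrix} for matrices. Section~\ref{sec:impl} collects further consequences, and the appendices contain the proofs.

\subsection{Examples}

\begin{example}[The trace of an exchangeable matrix]\label{ex:trace}
Let $X\in[-1,1]^{N\times N}$ have exchangeable rows and exchangeable columns, and let $Z=\Tr X-N\overline X$. The Hoeffding threshold of~\cite{CB} is at least $N\sqrt{2\log(1/\delta)}$. For $\delta<e^{-2}$ this exceeds the trivial bound $2N$. Our results give $(1+o(1))\sqrt{2N\log(1/\delta)}$ whenever $\log(1/\delta)=o(N^{1/3})$.
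\end{example}

\begin{example}[Fixed-design sketching]\label{ex:sketch}
A server estimates the mean of exchangeable parameters $\theta_k\in\R^{q\times r}$ by $\sum_kU_k^\top U_k\theta_k$, where $U_k\in\R^{q'\times q}$ and $\sum_kU_k^\top U_k=I$. The leading term of the guarantee in~\cite[Cor.~5.2]{CB} contains a factor $\sqrt{q'}$. We remove it.
\end{example}

\subsection{Related work}

For scalar sequences, Lee and Kim~\cite{LK} lowered $a_N$ to $1+\frac3{2N}+O(N^{-2})$. They note that their method does not directly extend to tensors or matrices. Zou, Xu, Ding and Han~\cite[Thm.~2.2 and Lemma~3.3]{ZXDH} treat sums indexed by two independent permutations. For $K=2$ their results give tails of the same order as our Theorem~\ref{thm:sharp}, but not its constant, and a Bernstein bound in which the variance is multiplied by about $144$.

Under independence, tails of the form $\exp(-ct^{2/K})$ are classical for chaoses and $U$-statistics~\cite{Bo,GLZ,A}. Major~\cite{Ma} found the sharp exponent for Rademacher chaos.

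For a scalar sum along one random permutation, Goldstein and I\c{s}lak~\cite{GI} obtained a Bernstein bound with the exact variance. The matrix version of Mackey et al.~\cite[Cor.~10.3]{M} loses a factor $6$ in the variance, and that of~\cite[Cor.~4.3]{CB} loses a factor of order $\log N$. The Hoeffding bounds for independent matrices in~\cite{T,M} need almost sure control of both Gram matrices of a rectangular summand.

Our proofs borrow several ideas. Averaging a martingale over the order of revelation is due to~\cite{B}, and its use one mode at a time to~\cite{CB}. We also use Delyon's scalar inequality~\cite{D}, the smoothness of $L^s$ norms as in~\cite{R}, tensorization as in~\cite{Bo}, and iterated matrix moment inequalities as in~\cite{HP,BLNV}.

\subsection{Our contributions}

Theorem~\ref{thm:hoeff} contains the tensor Hoeffding bound of~\cite{CB} as an endpoint. For $K$ modes of size $N$ and fixed confidence, it lowers the threshold by a factor of order up to $N^{(K-1)/2}$. It has a matching lower bound, and it gives a threshold that does not depend on the order of the modes, as asked in~\cite[Sec.~6]{CB}. Theorem~\ref{thm:sharp} finds the exact constant in the tail exponent for centered weights. Its proof reveals each permutation inside random blocks, whose size depends on the deviation and not on the dimension. Theorem~\ref{thm:bern} is a Bernstein bound with the true variance.

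Theorems~\ref{thm:mh} and~\ref{thm:mb} hold without commutativity, and Theorem~\ref{thm:mh} reduces the Hoeffding constant from $8$ to the optimal $\frac12+o(1)$. The main device is an asymmetric dilation, which needs an almost sure bound on only one of the two Gram matrices. We do not improve the constant of~\cite{LK} for scalar sequences.

\paragraph{Notation.}
All sizes $N,N_k$ are at least $2$, and $n_S=\prod_{k\in S}N_k$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors (including two-mode tensors), and spectral for matrices. We write $\|\cdot\|_{(s)}$ for the Schatten norm and $\|\cdot\|_{L^s}$ for the $L^s$ norm. Let $\pj=\mathbf 1\mathbf 1^\top/N$ and $\pj^\perp=I-\pj$. For $A\in\R^{p\times r}$, set
\[
\dil(A)=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},\qquad \nexp(A)=\frac{\Tr e^{\dil(A)}}{p+r}.
\]
The number $\eta_N:=\epsilon_N/a_N=1-1/a_N$ is the mean of $\frac12,\dots,\frac1N$. Hence $\epsilon_N$ decreases in $N$, with $\epsilon_2=1$ and $\epsilon_{400}<1/70$. The constants $c,C>0$ are absolute, and $C_K$ depends only on $K$.

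\section{Concentration inequalities for mode-exchangeable tensors}\label{sec:tensor}

For $S\subseteq[K]$, form the tensor $w_S$ by summing $W$ over the modes outside $S$ and then centering along each mode in $S$. Form $x_S$ from $X$ in the same way, with averages in place of sums. Let $W_S$ be the result of applying $\pj^\perp$ to $W$ along the modes in $S$, and $\pj$ along the others. Then $W=\sum_SW_S$ is an orthogonal decomposition, and
\[
\|w_S\|^2=n_{[K]\setminus S}\|W_S\|^2,\qquad \ip{W_S}X=\ip{w_S}{x_S},\qquad Z=\sum_{S\ne\emptyset}\ip{w_S}{x_S}.
\]

\subsection{The Hoeffding bound}

For $2\le s\le\infty$, let $d_k(s)=\min\{N_k,(s-1)a_{N_k}\}$, and define
\[
v_s=\sum_{S\neq\emptyset}\|w_S\|^2\,a_{N_{\max S}}\prod_{k\in S,\;k<\max S}d_k(s),\qquad
T(u)^2=\sum_{S\ne\emptyset}\|w_S\|^2\prod_{k\in S}\min\{N_k,u\}.
\]
In this notation, \cite[Thm.~1]{CB} states that $\E e^{\lambda Z}\le e^{\lambda^2v_\infty/2}$.

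\begin{theorem}[\textbf{Hoeffding-type bound with capped mode sizes}]\label{thm:hoeff}
There is a random variable $V\ge0$ such that, for all $\lambda\in\R$ and $2\le s\le\infty$,
\begin{subequations}
\begin{equation}\label{eq:h1}
\E\exp\{\lambda Z-\lambda^2V/2\}\le1,\qquad \|V\|_{L^{s/2}}\le v_s .
\end{equation}
Consequently, for $\delta\in(0,1)$,
\begin{equation}\label{eq:h2}
\P\Big\{Z>\inf_{2\le s\le\infty}\delta^{-1/s}\sqrt{2v_s\log(1/\delta)}\Big\}\le\delta .
\end{equation}
Moreover, for $u\ge1$,
\begin{equation}\label{eq:h3}
\P\{|Z|>2^K\sqrt e\,T(u)\}\le e^{-u}.
\end{equation}
\end{subequations}
\end{theorem}

The case $s=\infty$ recovers~\cite[Thm.~1]{CB} with its constants. The next result shows that no threshold determined by the norms $\|w_S\|$ can be smaller than~\eqref{eq:h3} by more than a factor $C_K$.

\begin{proposition}\label{prop:lower}
Fix $N_1,\dots,N_K$, the values of all the norms $\|w_S\|$, and $u\ge2K$. There are a tensor $W$ with these norms and a mode-exchangeable $X$ with entries in $[-1,1]$ such that
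\[
\P\{Z\ge(4K)^{-K/2}T(u)\}>e^{-u}.
\]
\end{proposition}

For weights centered along every mode, we can identify the exponent exactly.

\begin{theorem}[\textbf{The sharp dimension-free tail}]\label{thm:sharp}
Let $\Psi_K(t)$ be the supremum of $\P\{|\ip WX|\ge t\}$ over all mode sizes, all $W$ centered along every mode with $\|W\|=1$, and all mode-exchangeable $X$ with entries in $[-1,1]$. For all $K\ge1$ and $t\ge1$,
\[
c^K\,t^{-1}\exp\Big\{-\frac K2t^{2/K}\Big\}\le\Psi_K(t)\le C^K\,t^{5}\exp\Big\{-\frac K2t^{2/K}\Big\}.
\]
\end{theorem}

Thus the worst case behaves like a product of $K$ independent standard Gaussians, and no factor $a_{N_k}$ enters the exponent. For general $W$, the theorem applies to each term $\ip{w_S}{x_S}$ with $|S|$ in place of $K$, since this term is the inner product of $w_S$ with a partial average of $X$. See Appendices~\ref{pf:hoeff}--\ref{pf:sharp} for the proofs.

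\subsection{The Bernstein bound}

Given $X$ up to permutations along its modes, the variance of $Z$ is
\[
\sigma_X^2=\sum_{S\ne\emptyset}\sigma_S^2,\qquad \sigma_S^2=\frac{\|w_S\|^2\|x_S\|^2}{\prod_{k\in S}(N_k-1)} .
\]
Let $\rho=(\mathsf R,\mathsf C,\mathsf D)$ partition $S$ into three possibly empty sets. Write $w_S^\rho$ for the block-diagonal matrix that holds the entries of $w_S$, with blocks indexed by the modes in $\mathsf D$. Within each block, rows are indexed by the modes in $\mathsf R$ and columns by those in $\mathsf C$. Put
\[
\Delta_s=\sum_{S\neq\emptyset}\ \sum_{\rho:\ \mathsf R\ne S,\ \mathsf C\ne S}s^{(|S|+|\mathsf D|-1)/2}\,\|w_S^\rho\|_{(s)} .
\]
The two excluded partitions are those that turn $w_S$ into a vector.

\begin{theorem}[\textbf{Bernstein-type bound with the exact variance}]\label{thm:bern}
For $6\le s<\infty$ and $\delta\in(0,1)$,
\[
\P\Big\{Z>\sqrt{2\log(1/\delta)}\,\big(\sigma_X+C_K\delta^{-1/s}\Delta_s\big)\Big\}\le\delta .
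\]
\end{theorem}

The proof is in Appendix~\ref{pf:bern}. The variance term of~\cite[Thm.~2]{CB} is at least $\sum_{S\neq\emptyset}\|w_S\|^2\|x_S\|^2/(N_{\max S}-1)$. For centered weights and equal sizes, this is $(N-1)^{K-1}\sigma_X^2$.

In Example~\ref{ex:trace} we have $W=\pj^\perp$, so $\sigma_X\le N/\sqrt{N-1}$ and every norm in $\Delta_s$ is at most $N^{1/s}$. The choice $s=6+\log(N/\delta)$ gives $\delta^{-1/s}\Delta_s\le Cs^{3/2}$, which proves the claim made there.

\section{Concentration inequalities for matrix-valued data}\label{sec:matrix}

In this section $Z=\sum_kW_k(X_k-\overline X)$ and $u=\log\frac{p+r}\delta$ with $\delta\in(0,1)$. Define
\[
(\gamma_N,b_N)=\begin{cases}\big(a_N^2,\ a_N(\frac13+\epsilon_N)\big),&N\ge400,\\[2pt]
\big(a_N^2H_N,\ a_N/3\big),&N<400 .\end{cases}
\]
Then $\gamma_N\to1$ and $b_N\to\frac13$, and $2b_N\le\gamma_N<14a_N$ for every $N$. The proofs are in Appendix~\ref{pf:matrix}.

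\subsection{The Hoeffding bound}

\begin{theorem}[\textbf{Hoeffding-type MGF bound without commutativity}]\label{thm:mh}
Let
\[
\nu^2=\max\Big\{\Big\|\sum_kW_kW_k^\top\Big\|,\ \operatorname{ess\,sup}\Big\|\sum_kX_1^\top W_k^\top W_kX_1\Big\|\Big\},
\]
which is at most $\max\{\|\sum_kW_kW_k^\top\|,\|\sum_kW_k^\top W_k\|\}$. For all $\lambda\in\R$,
\[
\E\,\nexp(\lambda Z)\le\exp\{\gamma_N\lambda^2\nu^2/2\}.
\]
Consequently, $\P\{\|Z\|>\nu\sqrt{2\gamma_Nu}\}\le\delta$.
\end{theorem}

Independent scalar signs with centered weights show, as $\lambda\to0$, that $\gamma_N$ cannot be replaced by a number below $1$.

In place of $\gamma_N\nu^2$, \cite[Thm.~3]{CB} has $16a_N^2\sum_k\|W_k\|^2$. The commutativity condition of~\cite{CB} asks that $W_kX_l=\widetilde X_lV_k$ for fixed $V_k$ and $\|\widetilde X_l\|\le1$. Under that condition, \cite[Thm.~4]{CB} has $16a_N\max\{\|\sum_kW_kW_k^\top\|,\|\sum_kV_k^\top V_k\|\}$. The condition implies $X_1^\top W_k^\top W_kX_1\preceq V_k^\top V_k$, so Theorem~\ref{thm:mh} improves both results for every $N$.

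\subsection{The Bernstein bound}

For an array $(A_{ij})_{i,j\in[N]}$ of $p\times r$ matrices, set
\begin{equation}\label{eq:par}
\sigma^2=\frac1N\max\Big\{\Big\|\sum_{i,j}A_{ij}A_{ij}^\top\Big\|,\Big\|\sum_{i,j}A_{ij}^\top A_{ij}\Big\|\Big\},\qquad L=\max_{i,j}\|A_{ij}\| .
\end{equation}

\begin{theorem}[\textbf{Bernstein-type MGF bound without commutativity}]\label{thm:mb}
Define $\sigma,L$ by~\eqref{eq:par} with $A_{ij}=W_i(X_j-\overline X)$. On the event $b_N|\lambda|L<1$,
\[
\E[\,\nexp(\lambda Z)\mid\sigma,L\,]\le\exp\Big\{\frac{\gamma_N\lambda^2\sigma^2}{2(1-b_N|\lambda|L)}\Big\}.
\]
Consequently, $\P\{\|Z\|>\sigma\sqrt{2\gamma_Nu}+b_NLu\}\le\delta$. For every $N\geq2$ we also have
\begin{equation}\label{eq:alln}
\P\big\{\|Z\|>a_N\sigma\sqrt{2u}+2a_N(\tfrac13+\epsilon_N)Lu\big\}\le\delta .
\end{equation}
\end{theorem}

When the commutativity condition holds and $N\ge400$, the first tail bound has a variance term no larger than that of~\cite[Thm.~5]{CB}, and it drops the additive corrections of the form $\epsilon_N\max_k\|X_k-\overline X\|^2$. Its linear term is at most $1+3\epsilon_N$ times the one there.

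\section{Theoretical implications and applications}\label{sec:impl}

\subsection{Combinatorial sums of matrix arrays}

Both matrix theorems are instances of the following statement about arrays.

\begin{theorem}[\textbf{Combinatorial matrix Hoeffding and Bernstein bounds}]\label{thm:array}
Let $A_{ij}\in\R^{p\times r}$ be fixed, let $\pi$ be a uniform permutation of $[N]$, and let $Y=\sum_iA_{i\pi(i)}-\frac1N\sum_{i,j}A_{ij}$.
\begin{enumerate}
\item[(i)] Suppose that $\|\sum_iA_{i\pi(i)}A_{i\pi(i)}^\top\|\le\nu^2$ for every $\pi$, and that $\|\frac1N\sum_{i,j}A_{ij}^\top A_{ij}\|\le\nu^2$. Then for every fixed symmetric $H$ and $\lambda\in\R$,
\[
\E\Tr e^{H+\lambda\dil(Y)}\le e^{\gamma_N\lambda^2\nu^2/2}\Tr e^H .
\]
\item[(ii)] With $\sigma,L$ from~\eqref{eq:par} and $b_N|\lambda|L<1$,
\[
\E\,\nexp(\lambda Y)\le\exp\Big\{\frac{\gamma_N\lambda^2\sigma^2}{2(1-b_N|\lambda|L)}\Big\}.
\]
\item[(iii)] If $L>0$, then for $t>0$,
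\[
\P\{\|Y\|\ge t\}\le(p+r)\exp\Big\{-\frac{t^2}{2a_N^2\sigma^2+2a_N(\frac13+\epsilon_N)Lt}\Big\}.
\]
\end{enumerate}
\end{theorem}

The denominator in~\cite[Cor.~10.3]{M} is $12\sigma^2+4\sqrt2Lt$. The one in (iii) is at most $8\sigma^2+\frac{16}3Lt$, so it is smaller for every $N$. It converges to $2\sigma^2+\frac23Lt$, the value for independent sums~\cite{T}.

\subsection{Tensors with matrix-valued entries}

A common framework for the two settings is requested in~\cite[Sec.~6]{CB}. Let $W_i\in\R^{p\times q}$ and $X_i\in\R^{q\times r}$ be indexed by $i\in\prod_k[N_k]$, where $X$ is mode-exchangeable and $\|X_i\|\le1$. Let $U^k_j$ be the block row that lists the $j$-th mode-$k$ slice of $\sum_{\max S=k}W_S$.

\begin{corollary}\label{cor:both}
For $Z=\sum_iW_i(X_i-\overline X)$ and $\lambda\in\R$,
\[
\E\,\nexp(\lambda Z)\le\exp\Big\{\frac{\lambda^2}2\sum_{k=1}^K\gamma_{N_k}\,n_{[K]\setminus\{k\}}\max\Big\{\Big\|\sum_jU_j^kU_j^{k\top}\Big\|,\Big\|\sum_jU_j^{k\top}U_j^k\Big\|\Big\}\Big\}.
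\]
\end{corollary}

\subsection{Fixed-design sketching}

In Example~\ref{ex:sketch}, let $W_k=U_k^\top U_k$. Suppose that $\|W_k\|\le L_0$, $\|\sum_kW_k^2\|\le M$ and $\|\theta_k\|_F\le1$, and let $\sigma_\theta^2=\frac1N\sum_k\|\theta_k-\overline\theta\|_F^2$. Then $\sigma^2\le M\sigma_\theta^2$ and $L\le2L_0$. With $u=\log\frac{q+r}{\delta}$, \eqref{eq:alln} gives, with probability at least $1-\delta$,
\[
\Big\|\sum_kW_k\theta_k-\overline\theta\Big\|\le a_N\sigma_\theta\sqrt{2Mu}+4a_N(\tfrac13+\epsilon_N)L_0u .
\]
The leading term in~\cite[Cor.~5.2]{CB} is at least $\sigma_\theta\sqrt{2a_Nq'Mu}$, and that result also needs $q'\ge H_N$.

\section{Discussion}

Mode sizes matter only up to the level $\log(1/\delta)$, and commutativity is not needed. Three points remain open.
\begin{description}
\item[The polynomial factor.] Theorem~\ref{thm:sharp} places it between $t^{-1}$ and $t^5$.
\item[The Bernstein remainder.] We do not claim that $\Delta_s$ is optimal, or that it always improves the lower-order term of~\cite[Thm.~2]{CB}.
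\item[Small samples.] The factor $H_N$ in $\gamma_N$ for $N<400$ comes from our proof. We do not know the best constant for fixed $N$.
\end{description}

\appendix

\section{Technical lemmas}

We drop the subscript $N$ from $a,\epsilon,\eta,\gamma,b$ when it is clear. Throughout, $\pi$ is a uniform permutation of $[N]$.

A \emph{schedule} is a partition of $[N]$ into linearly ordered blocks, of sizes $m_1,m_2,\ldots\ge2$. Let $R_i$ consist of $i$ and the later elements of its block, and put $h_i=e_i-\mathbf 1_{R_i}/|R_i|$. We first reveal the image of each block under $\pi$ as an unordered set. We then reveal the values $\pi(i)$ one at a time, block after block. Write $\E_i$ for the conditional expectation just before $\pi(i)$ is revealed. At that moment $\pi(i)$ is uniform on the known set $\pi(R_i)$.

Let $\Av$ denote the average over the $N!$ relabelings of a schedule. Then
\begin{equation}\label{eq:av}
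\kappa\Av\sum_ih_ih_i^\top=\pj^\perp,\qquad\kappa=\frac{N-1}{N-\sum_jH_{m_j}} .
\end{equation}
Indeed, the average commutes with all permutation matrices and annihilates $\mathbf 1$. It is therefore a multiple of $\pj^\perp$, and its trace is $\sum_i(1-1/|R_i|)$. For a single block, $\kappa=a_N$.

\begin{lemma}\label{lem:master}
Let $H,B_{ij},G_{ij}$ be fixed symmetric matrices with $e^{B_{ij}}\preceq I+G_{ij}$. Then
\[
\E\Tr\exp\Big\{H+\sum_i(B-\eta G)_{i\pi(i)}-\frac{1-\eta}N\sum_{i,j}G_{ij}\Big\}\le\Tr e^H .
\]
\end{lemma}
\begin{proof}
The map $\Tr\exp$ is convex and increasing. Lieb's inequality~\cite[Cor.~3.3]{T} states that $\E\Tr e^{H+B}\le\Tr\exp\{H+\log\E e^B\}$ for fixed $H$ and random $B$.

Take a schedule with one block. Since $\log\E_ie^{B_{i\pi(i)}}\preceq\E_ie^{B_{i\pi(i)}}-I\preceq\E_iG_{i\pi(i)}$, iterating Lieb's inequality gives
\[
\E\Tr\exp\Big\{H+\sum_iB_{i\pi(i)}-\sum_i\frac1{|R_i|}\sum_{l\in R_i}G_{i\pi(l)}\Big\}\le\Tr e^H .
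\]
By convexity we may apply $\Av$ to the exponent. The average weight of $G_{i\pi(i)}$ is $H_N/N=\eta+(1-\eta)/N$. For each $i$ the weights sum to one, so by symmetry every $G_{i\pi(l)}$ with $l\ne i$ has weight $(1-\eta)/N$.
\end{proof}

We will use Delyon's inequality
\begin{equation}\label{eq:delyon}
e^{y-y^2/6}\le1+y+y^2/3\qquad(y\in\R).
\end{equation}
It holds because $\log(1+y+y^2/3)-y+y^2/6$ vanishes at $0$ and has derivative $y^3/(9+9y+3y^2)$.

\begin{lemma}\label{lem:tail}
Suppose that $\E e^{\lambda Z-\lambda^2V/2}\le1$ for all $\lambda>0$, and that $\sqrt V\le\sigma+T$ for a constant $\sigma\geq0$ and a random $T\ge0$. Then for $2\le s\le\infty$,
\[
\P\{Z>\sqrt{2\log(1/\delta)}\,(\sigma+\delta^{-1/s}\|T\|_{L^s})\}\le\delta .
\]
\end{lemma}
\begin{proof}
Suppose the event $\mathcal E$ in question has probability greater than $\delta$. Jensen's inequality gives $\lambda\E[Z\mid\mathcal E]-\lambda^2\E[V\mid\mathcal E]/2\le\log(1/\delta)$. Also $\E[V\mid\mathcal E]^{1/2}\le\sigma+\delta^{-1/s}\|T\|_{L^s}$. Optimizing over $\lambda$ shows that $\E[Z\mid\mathcal E]$ is at most the threshold, a contradiction.
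\end{proof}

\begin{lemma}\label{lem:smooth}
Let $2\le s<\infty$, let $Y$ and $\xi$ be bounded, and let $Y$ be $\mathcal F$-measurable. Then
\[
\|Y+\xi-\E[\xi\mid\mathcal F]\|_{L^s}^2\le\|Y\|_{L^s}^2+(s-1)\|\xi\|_{L^s}^2 .
\]
\end{lemma}
\begin{proof}
Let $\Phi=\|\cdot\|_{L^s}^2$ and $U=Y-\E[\xi\mid\mathcal F]$. Where $U_t=U+t\xi$ is nonzero, H\"older's inequality gives
\[
\tfrac{d^2}{dt^2}\Phi(U_t)\le2(s-1)\|U_t\|_{L^s}^{2-s}\,\E[|U_t|^{s-2}\xi^2]\le2(s-1)\Phi(\xi).
\]
Hence $\Phi(U+\xi)\le\Phi(U)+\Phi'(U)\xi+(s-1)\Phi(\xi)$. The derivative $\Phi'(U)$ integrates against an $\mathcal F$-measurable function. So $\Phi'(U)\xi=\Phi'(U)(Y-U)$, which is at most $\Phi(Y)-\Phi(U)$ by convexity.
\end{proof}

For a random matrix $M$, write $\tn M_s=(\E\|M\|_{(s)}^s)^{1/s}$. Let $e_{ij}=e_i\otimes e_j$.

\begin{lemma}\label{lem:ros}
Let $A_{ij}$ be fixed matrices of one size, let $A_i=A_{i\pi(i)}$, and let $s\ge6$. Then
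\begin{align}
\textstyle\tn{\sum_iA_i-\E\sum_iA_i}_s&\textstyle\le2\sqrt s\,\big(\tn{\sum_ie_i\otimes A_i}_s+\tn{\sum_ie_i^\top\otimes A_i}_s\big),\label{eq:r1}\\
\textstyle\tn{\sum_ie_ie_i^\top\otimes A_i}_s&\textstyle=N^{-1/s}\|\sum_{i,j}e_{ij}e_{ij}^\top\otimes A_{ij}\|_{(s)}=:\beta,\label{eq:r2}\\
\textstyle\tn{\sum_ie_i\otimes A_i}_s&\textstyle\le N^{-1/2}\|\sum_{i,j}e_{ij}\otimes A_{ij}\|_{(s)}+\sqrt{2s}\,\beta .\label{eq:r3}
\end{align}
The last bound also holds with $e_i^\top,e_{ij}^\top$ in place of $e_i,e_{ij}$.
\end{lemma}
\begin{proof}
We use~\cite[Thm.~7.1]{M}. Let $(\pi,\pi')$ be an exchangeable pair, and let $Y=f(\pi)$ and $Y'=f(\pi')$ be symmetric matrices with $\E[Y-Y'\mid\pi]=\alpha Y$ for some $\alpha\in(0,1]$. The theorem states that, for $t\ge3$,
\[
\tn Y_t^2\le(t-1)\tn\Gamma_{t/2},\qquad\Gamma=\tfrac1{2\alpha}\E[(Y-Y')^2\mid\pi].
\]
For a symmetric array, take $Y=\sum_iA_i-\E\sum_iA_i$ and $\pi'=\pi\circ(j\ l)$, with $(j,l)$ uniform on $[N]^2$. Then $\alpha=2/N$, and operator convexity of the square gives
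\[
\Gamma=\frac1{4N}\sum_{j,l}(A_j+A_l-A_{j\pi(l)}-A_{l\pi(j)})^2\preceq2\sum_iA_i^2+2\,\E\sum_iA_i^2 .
\]
Thus $\tn Y_t\le2\sqrt t\,\tn{\sum_ie_i\otimes A_i}_t$. Applying this to $\dil(A_{ij})$ with $t=s$ proves~\eqref{eq:r1}. Identity~\eqref{eq:r2} holds because each $\pi(i)$ is uniform.

Let $z$ be the left side of~\eqref{eq:r3} and $z_0$ the first term on its right. Apply the symmetric bound to $A_{ij}^\top A_{ij}$ with $t=s/2$. Since
\[
\textstyle\sum_ie_i\otimes A_i^\top A_i=\big(\sum_ie_ie_i^\top\otimes A_i^\top\big)\big(\sum_ie_i\otimes A_i\big),
\]
H\"older's inequality gives $z^2\le z_0^2+\sqrt{2s}\,\beta z$, and~\eqref{eq:r3} follows. The last claim follows by transposition.
\end{proof}

\section{Proofs for Section~\ref{sec:tensor}}

We realize $X$ by permuting the modes of a copy $X'$ with independent uniform permutations $\pi_1,\dots,\pi_K$.

Fix a mode $k$. For a tensor $U$ and $h\in\R^{N_k}$, let $U[h]$ be the contraction of $U$ with $h$ along mode $k$. Each slice $X[e_i]$ is mode-exchangeable with entries in $[-1,1]$. Condition on $X'$ and the other permutations, and reveal $\pi_k$ by a schedule. For $\xi_i=\ip{U[h_i]}{X[e_i]}$ we then have $\xi_i-\E_i\xi_i=\ip{U[h_i]}{X[h_i]}$. If $U$ is centered along mode $k$, \eqref{eq:av} gives
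\begin{equation}\label{eq:rep}
\ip UX=\kappa\Av\sum_i(\xi_i-\E_i\xi_i),\qquad
\kappa\Av\sum_iQ(U[h_i])=\sum_iQ(U[e_i])
\end{equation}
for every quadratic form $Q$ on slices. For any $U$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:triv}
\|\ip UX\|_{L^s}^2\le N_k\sum_i\|\ip{U[e_i]}{X[e_i]}\|_{L^s}^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:hoeff}}\label{pf:hoeff}

\paragraph{Step 1: A moment bound.}
We claim that, for every $W$ and $2\le s\le\infty$,
\begin{equation}\label{eq:mom}
\|\ip WX\|_{L^s}^2\le Q(W):=\sum_{S\subseteq[K]}\|w_S\|^2\prod_{k\in S}d_k(s).
\end{equation}
The form $Q$ has matrix $\bigotimes_k(N_k\pj+d_k(s)\pj^\perp)$. We use induction on $K$, the case $K=0$ being $|WX|\le|W|$. Slice along mode $K$, and let $Q'$ be the corresponding form for the other modes. If $d_K(s)=N_K$, the claim follows from~\eqref{eq:triv} and the induction hypothesis.

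Otherwise $s<\infty$. Write $W=W^0+U$, where $W^0$ is constant and $U$ is centered along mode $K$. The variable $\ip{W^0}X$ does not depend on $\pi_K$. Use~\eqref{eq:rep} with one block, convexity of the squared norm, and Lemma~\ref{lem:smooth} at each martingale step. With $a=a_{N_K}$, this gives
\begin{align*}
\|\ip WX\|_{L^s}^2&\le\|\ip{W^0}X\|_{L^s}^2+(s-1)a^2\Av\sum_i\|\xi_i\|_{L^s}^2\\
&\le N_K\sum_iQ'(W^0[e_i])+(s-1)a\sum_iQ'(U[e_i])=Q(W).
\end{align*}
The second line uses the induction hypothesis, \eqref{eq:triv} and~\eqref{eq:rep}.

To obtain~\eqref{eq:h3}, apply~\eqref{eq:mom} to $W-W_\emptyset$ with $s=2u$. Then use Markov's inequality and $d_k(2u)\le4\min\{N_k,u\}$.

\paragraph{Step 2: The variance proxy.}
Let $U^k=\sum_{\max S=k}W_S$ and $Z_k=\ip{U^k}X$, so that $Z=\sum_kZ_k$. Use~\eqref{eq:rep} for $U^k$ along mode $k$ with one block, and define
\[
V_k=a_{N_k}^2\Av\sum_i\big(\tfrac13\xi_i^2+\tfrac23\E_i\xi_i^2\big),\qquad V=\sum_kV_k .
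\]
By~\eqref{eq:delyon} and $1+y\le e^y$, for every real $\mu$,
\[
\E_i\exp\{\mu(\xi_i-\E_i\xi_i)-\mu^2\xi_i^2/6-\mu^2\E_i\xi_i^2/3\}\le1 .
\]
Take $\mu=a_{N_k}\lambda$, iterate over $i$, and move $\Av$ into the exponent by Jensen's inequality. This gives $\E_{\pi_k}e^{\lambda Z_k-\lambda^2V_k/2}\le1$.

Since $U^k$ is constant along the modes after $k$, neither $Z_k$ nor $V_k$ depends on $\pi_{k+1},\dots,\pi_K$. Integrating over $\pi_K,\dots,\pi_1$ in turn proves the first part of~\eqref{eq:h1}.

Let $Q'$ now be the form for the modes other than $k$. By~\eqref{eq:mom} and~\eqref{eq:rep},
\[
\|V_k\|_{L^{s/2}}\le a_{N_k}^2\Av\sum_iQ'(U^k[h_i])=a_{N_k}\sum_iQ'(U^k[e_i])
=a_{N_k}\sum_{\max S=k}\|w_S\|^2\prod_{l\in S\setminus\{k\}}d_l(s).
\]
Summing over $k$ completes~\eqref{eq:h1}. Lemma~\ref{lem:tail} with $\sigma=0$ gives~\eqref{eq:h2}.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

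Choose $S$ whose term in $T(u)^2$ is at least $2^{-K}T(u)^2$. For $k\in S$, let $\zeta^k$ be independent uniform arrangements of $\lfloor N_k/2\rfloor$ entries $1$, equally many entries $-1$, and one zero if $N_k$ is odd. Put $X_i=\prod_{k\in S}\zeta^k_{i_k}$. Then $x_{S'}=0$ for all $S'\ne S$.

Let $m_k=\min\{\lfloor N_k/2\rfloor,\lfloor u/(2K)\rfloor\}\ge1$. Let $f^k\in\R^{N_k}$ have $m_k$ entries $1$, $m_k$ entries $-1$, and zeros elsewhere. Take $w_S$ to be the nonnegative multiple of $\bigotimes_{k\in S}f^k$ with the prescribed norm. Choose the other components arbitrarily with their prescribed norms.

Reveal $\zeta^k$ on the support of $f^k$, one pair of opposite signs at a time. If $l$ signs of each kind remain, the next pair agrees with $f^k$ with probability at least $\frac l{2l+1}\cdot\frac12\ge\frac16$. So all pairs in all modes agree with probability at least $6^{-u/2}>e^{-u}$. Since $2m_k\ge\min\{N_k,u\}/(2K)$, on that event
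\[
Z=\|w_S\|\prod_{k\in S}\sqrt{2m_k}\ge(4K)^{-K/2}T(u).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

\paragraph{Step 1: A moment bound with the Gaussian constant.}
For $2\le s<\infty$, set
\[
m=\max\{2,\lceil s/e\rceil\},\qquad d=\frac se\cdot\frac{(4m)^{2/s}}{1-H_m/m}.
\]
We show by induction on $K$ that $\|\ip WX\|_{L^s}^2\le d^K\|W\|^2$ whenever $W$ is centered along every mode. The case $K=0$ is trivial. Slice along mode $K$, and note that every $W[h]$ is centered along the remaining modes. If $N_K<m$, then $N_K<s/e\le d$, and~\eqref{eq:triv} suffices.

Otherwise, choose a schedule whose block sizes lie in $[m,2m)$. Since $H_j/j$ decreases in $j$, we have $\kappa\le(1-H_m/m)^{-1}$. Let $c_i$ be the maximum of $|\ip{W[h_i]}{X[e_l]}|$ over $l$ in the block of $i$. Bounding a maximum of $s$-th powers by their sum, the induction hypothesis gives
\[
\|c_i\|_{L^s}^2\le(2m)^{2/s}d^{K-1}\|W[h_i]\|^2 .
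\]
All the $c_i$ are known once the unordered block images are revealed, and $|\xi_i|\le c_i$. By Hoeffding's lemma, $M=\sum_i(\xi_i-\E_i\xi_i)$ is therefore conditionally sub-Gaussian with variance proxy $\sum_ic_i^2$.

A sub-Gaussian variable with proxy $1$ has $s$-th absolute moment at most $2(s/e)^{s/2}$. This follows from $|y|^s\le(s/(e\lambda))^s(e^{\lambda y}+e^{-\lambda y})$ with $\lambda=\sqrt s$. Hence
\[
\|M\|_{L^s}^2\le2^{2/s}\,\frac se\sum_i\|c_i\|_{L^s}^2\le(4m)^{2/s}\,\frac se\,d^{K-1}\sum_i\|W[h_i]\|^2 .
\]
By~\eqref{eq:rep}, $\|\ip WX\|_{L^s}^2\le\kappa^2\Av\|M\|_{L^s}^2\le d^K\|W\|^2$.

\paragraph{Step 2: The upper bound.}
We have $m\le s\le em$ and $H_m/m\le\frac34$. Since $-\log(1-y)\le y+2y^2$ on $[0,\frac34]$,
\[
(1-H_m/m)^{-s/2}\le\exp\{eH_m/2+eH_m^2/m\}\le Cm^{e/2}.
\]
Thus $d^{s/2}\le Cs^{5/2}(s/e)^{s/2}$. If $s:=t^{2/K}\ge2$, Markov's inequality gives
\[
\P\{|\ip WX|\ge t\}\le d^{Ks/2}t^{-s}\le C^Kt^5e^{-Ks/2}.
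\]
If $1\le t^{2/K}<2$, the right side is at least one once $C\ge e$.

\paragraph{Step 3: The lower bound.}
Let all modes have the same even size $N$. Take $W=w^{\otimes K}$, where $w$ has entries $\pm N^{-1/2}$ with sum zero. Let $X$ be the outer product of $K$ independent Rademacher vectors. As $N\to\infty$, $\ip WX$ converges in law to a product of $K$ independent standard Gaussians. For a standard Gaussian $g$, this gives $\Psi_K(t)\ge\P\{g>t^{1/K}\}^K$. Finally, $\P\{g>y\}\ge cy^{-1}e^{-y^2/2}$ for $y\ge1$.\qed

\subsection{Proof of Theorem~\ref{thm:bern}}\label{pf:bern}

We condition on $X'$, so that each $\sigma_S$ is a constant. The components $x'_S$ of $X'$ satisfy $\|x'_S\|^2\le n_S$, and their entries are at most $2^K$ in absolute value.

\paragraph{Step 1: A variance proxy with the right mean.}
We can write $Z_k=\sum_jA_{j\pi_k(j)}$, where the scalar array $A$ depends only on $\pi_1,\dots,\pi_{k-1}$ and sums to zero. The summands are the coordinates of
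\[
y_k=\sum_{\max S=k}\sum_iw_S(i)x_S(i)\,e_{i_k}\in\R^{N_k}.
\]
Let $F_k=\|y_k\|$. Apply Lemma~\ref{lem:master} and~\eqref{eq:delyon} with $B=\lambda aA-(\lambda aA)^2/6$ and $G=\lambda aA+(\lambda aA)^2/3$, entrywise. This gives $\E_{\pi_k}e^{\lambda Z_k-\lambda^2V_k/2}\le1$ for
\[
V_k=a_{N_k}^2\big(\theta_kF_k^2+(1-\theta_k)\E_{\pi_k}F_k^2\big),\qquad\theta_k=(1+2\eta_{N_k})/3 .
\]
As before, $V=\sum_kV_k$ satisfies $\E e^{\lambda Z-\lambda^2V/2}\le1$.

For a uniform permutation matrix $\Pi$ and centered vectors $f,g\in\R^N$, we have $\E\Pi f=0$ and $\E\Pi fg^\top\Pi^\top=\ip fg\pj^\perp/(N-1)$. Applying this mode by mode gives $\E Z^2=\sigma_X^2$ and $\E F_k^2=(1-1/N_k)\sum_{\max S=k}\sigma_S^2$.

Let $T_k=(F_k-\E F_k)_+$ and $\widetilde T_k=(\theta_kT_k^2+(1-\theta_k)\E_{\pi_k}T_k^2)^{1/2}$. Then $\sqrt{V_k}\le a_{N_k}(\E F_k+\widetilde T_k)$ and $\|\widetilde T_k\|_{L^s}\le\|T_k\|_{L^s}$. Therefore
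\[
\sqrt V\le\sigma_X+\sum_{S\neq\emptyset}\epsilon_{N_{\max S}}\sigma_S+2\sum_k\widetilde T_k .
\]
For $k=\max S$ and $\rho=(S\setminus\{k\},\emptyset,\{k\})$, the largest block of $w_S^\rho$ has norm at least $N_k^{-1/2}\|w_S\|$. Since $\epsilon_N\le CN^{-1/2}$ and $\sigma_S\le2^{K/2}\|w_S\|$, the middle sum is at most $C_K\Delta_s$. By Lemma~\ref{lem:tail}, it remains to prove that $\|T_k\|_{L^s}\le C_K\Delta_s$.

\paragraph{Step 2: Reduction to an operator norm.}
We use~\cite[Prop.~4.8]{APS}. For any real function $f$ of a uniform permutation and $s\ge2$, it states that
\[
\|(f-\E f)_+\|_{L^s}\le C\sqrt s\,\|\Gamma^{1/2}\|_{L^s},\qquad\Gamma=\frac1N\sum_{j,j'}\big(f(\pi)-f(\pi\circ(j\ j'))\big)_+^2 .
\]
Fix $l\le k$ and all permutations except $\pi=\pi_l$. Then $y_k=y^0+\sum_jy_{j\pi(j)}$ for fixed vectors $y^0$ and $y_{jj'}$, where $y^0$ collects the sets $S$ that do not contain $l$. The matrix with columns $y_{j\pi(j)}$ is
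\[
M_l=\sum_{S\ni l,\ \max S=k}M_{S,l},\qquad M_{S,l}=\sum_iw_S(i)x_S(i)\,e_{i_k}e_{i_l}^\top .
\]
Let $z$ be a unit vector with $\ip z{y_k}=F_k$. The transposition $(j\ j')$ decreases $F_k$ by at most $\ip z{y_{j\pi(j)}+y_{j'\pi(j')}-y_{j\pi(j')}-y_{j'\pi(j)}}$. Hence, for $f=F_k$,
\[
\Gamma\le8z^\top\big(M_lM_l^\top+\E_{\pi_l}[M_lM_l^\top]\big)z\le8\|M_l\|^2+8\,\E_{\pi_l}\|M_l\|^2 .
\]
Since $F_k-\E F_k=\sum_{l\le k}\E_{\pi_{l+1},\dots,\pi_k}[F_k-\E_{\pi_l}F_k]$, Jensen's inequality now gives
\begin{equation}\label{eq:Tk}
\|T_k\|_{L^s}\le C\sqrt s\sum_{\max S=k}\ \sum_{l\in S}\tn{M_{S,l}}_s .
\end{equation}

\paragraph{Step 3: Removing the permutations.}
Up to reordering rows and columns,
\[
M_{S,l}=\sum_iw_S(i)x_S(i)\bigotimes_{t\in S}E_t(i_t).
\]
Here $E_t(j)=1$ for $t\notin\{k,l\}$. If $l<k$, then $E_k(j)=e_j$ and $E_l(j)=e_j^\top$. If $l=k$, then $E_k(j)=e_je_j^\top$. We apply Lemma~\ref{lem:ros} to one permutation at a time, conditionally on the others.

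First apply~\eqref{eq:r1} in each mode with $E_t=1$. The conditional mean vanishes because $x'_S$ is centered. Each application replaces the factor $1$ by $e_j$ or $e_j^\top$, at a cost of $2\sqrt s$.

Next apply~\eqref{eq:r2} or~\eqref{eq:r3} in every mode. A factor $e_je_j^\top$ puts the mode in $\mathsf D$ at no cost. A factor $e_j$ puts it in $\mathsf R$ at no cost, or in $\mathsf D$ at a cost of $\sqrt{2s}$. A factor $e_j^\top$ does the same with $\mathsf C$ in place of $\mathsf R$.

We end with $k\notin\mathsf C$ and $l\notin\mathsf R$. Whether $l<k$ or $l=k$, the total power of $s$ is $(|S|+|\mathsf D|-2)/2$. Each resulting deterministic matrix is a reordering of a Kronecker product, so
\[
\tn{M_{S,l}}_s\le C_K\sum_{\rho:\ \mathsf R\ne S,\ \mathsf C\ne S}s^{(|S|+|\mathsf D|-2)/2}\,n_{\mathsf R\cup\mathsf C}^{-1/2}\,n_{\mathsf D}^{-1/s}\,\|w_S^\rho\otimes(x'_S)^\rho\|_{(s)} .
\]
Schatten norms are multiplicative over Kronecker products. Each of the $n_{\mathsf D}$ blocks of $(x'_S)^\rho$ has Frobenius norm at most $2^Kn_{\mathsf R\cup\mathsf C}^{1/2}$, so $\|(x'_S)^\rho\|_{(s)}\le2^Kn_{\mathsf R\cup\mathsf C}^{1/2}n_{\mathsf D}^{1/s}$. Substituting into~\eqref{eq:Tk} gives $\|T_k\|_{L^s}\le C_K\Delta_s$.\qed

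\section{Proofs for Sections~\ref{sec:matrix} and~\ref{sec:impl}}\label{pf:matrix}

\subsection{Absorbing the random correction}

Lemma~\ref{lem:master} contains the random correction $\eta\sum_iG_{i\pi(i)}$. We cancel it by solving for $B$. Let $\psi(z)=e^z-1-z$.

\begin{lemma}\label{lem:scalar}
Let $0\le\epsilon\le1/70$ and $\beta=\frac13+\epsilon$. For every $y<1/\beta$ there is $z\le4$ such that
\[
z-\epsilon\psi(z)=y,\qquad\psi(z)\le\frac{y^2}{2(1-\beta y)} .
\]
\end{lemma}
\begin{proof}
The function $z-\epsilon\psi(z)$ tends to $-\infty$ as $z\to-\infty$. Since $\psi(4)<49.6$, it exceeds $3\ge1/\beta$ at $z=4$. So a solution $z\le4$ exists. Expanding gives
\[
\frac{y^2}2-(1-\beta y)\psi(z)=f(z)-\Big(\frac\epsilon3+\frac{\epsilon^2}2\Big)\psi(z)^2,\qquad f(z):=\frac{z^2}2-\Big(1-\frac z3\Big)\psi(z).
\]
Both $f$ and $\psi^2$ vanish at $0$ together with their first derivatives, and
\[
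f''(z)=\tfrac13e^z\psi(-z),\qquad(\psi^2)''(z)=2e^z\big(2\psi(z)+\psi(-z)\big).
\]
The function $\psi(z)/z^2=\int_0^1(1-t)e^{tz}\,dt$ is positive and increasing, and $\psi(4)/\psi(-4)<16.5$. Thus $\psi(z)\le16.5\,\psi(-z)$ for $z\le4$. It follows that $(\psi^2)''\le204f''$, and hence $\psi^2\le204f$, on $(-\infty,4]$. Finally, $\epsilon/3+\epsilon^2/2<1/204$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $H$ and $M_{ij}$ be fixed symmetric matrices with $b_NM_{ij}\prec I$, and put $S_{ij}=M_{ij}^2(I-b_NM_{ij})^{-1}$. Then
\[
\E\Tr\exp\Big\{H+\sum_iM_{i\pi(i)}-\frac1N\sum_{i,j}\Big(M_{ij}+\frac{\gamma_N}2S_{ij}\Big)\Big\}\le\Tr e^H .
\]
\end{lemma}
\begin{proof}
We suppress the indices $i,j$. If $N\ge400$, apply Lemma~\ref{lem:scalar} to the eigenvalues of $aM$. This gives a symmetric $B$ with $B=aM+\epsilon\psi(B)$ and $\psi(B)\preceq a^2S/2$. Put $G=e^B-I=aM+a\psi(B)$. Since $\eta a=\epsilon$ and $(1-\eta)a=1$,
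\[
B-\eta G=M,\qquad(1-\eta)G=M+\psi(B)\preceq M+a^2S/2 .
\]
Lemma~\ref{lem:master} and the monotonicity of $\Tr\exp$ give the claim.

If $N<400$, put $B=aM$ and $G=aM+a^2S/2$. Lemma~\ref{lem:scalar} with $\epsilon=0$ gives $e^B\preceq I+G$. Now
\[
B-\eta G=M-\eta a^2S/2,\qquad(1-\eta)G=M+(1-\eta)a^2S/2 .
\]
Apply Lemma~\ref{lem:master}, and use $\sum_iS_{i\pi(i)}\preceq\sum_{i,j}S_{ij}$ together with $N\eta+1-\eta=H_N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:array}}

\paragraph{Part (i).}
By scaling, we may take $\lambda=1$. For $A=A_{ij}$, consider the asymmetric dilation $M$ and the Gram matrix $S$ given by
\[
M=\begin{bmatrix}-bAA^\top&A\\A^\top&0\end{bmatrix},\qquad
S=\begin{bmatrix}AA^\top&0\\0&A^\top A\end{bmatrix}.
\]
Block multiplication shows that $SM=MS$ and $M^2=S(I-bM)$. On a common eigenvector, the eigenvalues $y$ of $M$ and $\tau\ge0$ of $S$ satisfy $y^2=\tau(1-by)$. This forces $by<1$. Hence $bM\prec I$ and $S=M^2(I-bM)^{-1}$, so Lemma~\ref{lem:key} applies. Its exponent equals
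\[
H+\dil(Y)-\begin{bmatrix}b\sum_iA_{i\pi(i)}A_{i\pi(i)}^\top+(\frac\gamma2-b)\,\E\sum_iA_{i\pi(i)}A_{i\pi(i)}^\top&0\\0&\frac\gamma{2N}\sum_{i,j}A_{ij}^\top A_{ij}\end{bmatrix}.
\]
Since $b\le\gamma/2$, both diagonal blocks are at most $\frac12\gamma\nu^2I$. The claim follows by monotonicity.

\paragraph{Part (ii).}
Apply Lemma~\ref{lem:key} with $H=0$ and $M_{ij}=\lambda\dil(A_{ij})$. Here $S_{ij}\preceq\lambda^2\dil(A_{ij})^2/(1-b|\lambda|L)$ and $\frac1N\sum_{i,j}\dil(A_{ij})^2\preceq\sigma^2I$.

\paragraph{Part (iii).}
Let $t'=t/a$, and set
\[
v=\sigma^2+\epsilon Lt',\quad\mu=\frac{t'}{v+Lt'/3},\quad g=\frac{\mu^2}{2(1-\mu L/3)}=\frac{\mu t'}{2v},\quad\lambda=\mu-\epsilon Lg\ge\frac\mu2 .
\]
For $|y|\le L$, the number $z=\lambda y+\epsilon gy^2$ satisfies $|z|\le\mu|y|<3$. Lemma~\ref{lem:scalar} with $\epsilon=0$ then gives $\psi(z)\le gy^2$.

With $D=\dil(A_{ij})$, we may therefore use $B=\lambda D+\epsilon gD^2$ and $G=\lambda D+agD^2$ in Lemma~\ref{lem:master}. Since $B-\eta G=\lambda D/a$ and $(1-\eta)G=\lambda D/a+gD^2$, we get $\E\,\nexp(\lambda Y/a)\le e^{g\sigma^2}$. As $e^{\|A\|}\le(p+r)\,\nexp(A)$, Markov's inequality yields
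\[
\P\{\|Y\|\ge t\}\le(p+r)e^{-\lambda t'+g\sigma^2}=(p+r)e^{-\mu t'+gv}=(p+r)e^{-\mu t'/2}.
\]
This is the stated bound.\qed

\subsection{Proofs of Theorems~\ref{thm:mh} and~\ref{thm:mb} and Corollary~\ref{cor:both}}

Write $X_k=X'_{\pi(k)}$, where $X'$ is a copy of the data independent of $\pi$, and condition on $X'$.

For Theorem~\ref{thm:mh}, take $A_{ij}=W_iX'_j$, so that $Y=Z$. We have $A_{ij}A_{ij}^\top\preceq W_iW_i^\top$, and almost surely $\sum_iA_{ij}^\top A_{ij}\preceq\nu^2I$ for each $j$. Theorem~\ref{thm:array}(i) with $H=0$ gives the MGF bound.

For Theorem~\ref{thm:mb}, take $A_{ij}=W_i(X'_j-\overline{X'})$. Again $Y=Z$, and $\sigma,L$ are unchanged by permuting the data. Part (ii) gives the MGF bound, and part (iii) gives~\eqref{eq:alln}.

The remaining tail bounds in both theorems follow from $e^{\|A\|}\le(p+r)\,\nexp(A)$ and the usual optimization over $\lambda$~\cite[Secs.~2.3--2.4]{BLM}.

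For Corollary~\ref{cor:both}, decompose $Z=\sum_kZ_k$ as in Appendix~\ref{pf:hoeff}. Given $X'$ and $\pi_1,\dots,\pi_{k-1}$, we have $Z_k=\sum_jU_j^k\,\Xi_{\pi_k(j)}$, where $\sum_jU^k_j=0$. Each $\Xi_j$ is a fixed block column of $n_{[K]\setminus\{k\}}$ data matrices, so $\|\Xi_j\|^2\le n_{[K]\setminus\{k\}}$. Apply Theorem~\ref{thm:array}(i) with $H=\lambda\dil(Z_1+\cdots+Z_{k-1})$ for $k=K,\dots,1$ in turn.\qed

\end{document}
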